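# Finite-Time Certification of Unstable Poles from Closed-Loop Data: An Order-Free Guarantee with a Sharp Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The negative-lag Laurent coefficients of a linear time-invariant (LTI) plant vanish exactly when it has no unstable poles. We ask whether one noisy closed-loop trajectory can certify that such poles are absent, rather than merely faint. The answer is yes, given only a bound on the signal power relative to the injected excitation and the sensor noise. We construct a confidence region that contains every unstable pole, uniformly over plants of all orders and over unknown, possibly nonlinear, output-feedback controllers. No lower bound on residues, Hankel singular values, or instrument strength is assumed. For $N$ samples, $p$ inputs, and input-to-excitation power ratio $\kappa$, the region extends at most $(2p\log\kappa+o(1))/\log N$ beyond the poles and the unit disk. A lower bound shows that this resolution is optimal, including its leading constant, when there are at least as many outputs as inputs. Around a simple unstable pole, the same region shrinks at rate $N^{-1/2}$, up to logarithmic factors. An explicit singular-value threshold gives the exact number of poles outside any circle that is sufficiently separated from the poles and the unit disk.

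**Keywords:** Closed-loop identification; Unstable poles; Stability testing; Laurent coefficients; Minimax lower bounds.

## 1. Introduction

A plant that always runs under feedback may never reveal whether it would be stable on its own. Non-causal finite impulse response (FIR) models suggest a way to find out, because their negative-lag coefficients describe the unstable part of the plant (Aljanaideh and Bernstein, 2017). Al-Tawaha, Jin and Aljanaideh (2026) study these models with the injected excitation as an instrumental variable (IV). Their examples read small negative-lag coefficients as evidence of stability, and realize the unstable part by the Ho–Kalman algorithm. This raises a question that coefficient error bounds do not settle. How small must the coefficients be before an unstable pole is ruled out, and how many samples does that take?

Existing finite-time results do not exclude faint modes. Ho–Kalman guarantees depend on the order and the smallest Hankel singular value (Oymak and Ozay, 2019). For stable systems of unknown order, Sarkar, Rakhlin and Dahleh (2021) recover the dynamics that rise above the noise. Lee and Lamperski (2020) allow unstable plants under linear feedback and bound the prediction error. Xu, Guo and Ferrari-Trecate (2021) estimate the spectral radius from full-state data.

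Two works are closer to our question. Zhang, Nakahira and Qu (2025) learn the unstable part of a partially observed plant with a sample size independent of its total order. They use repeated open-loop experiments, and their bound depends on spectral gaps and on the controllability and observability of the unstable part. Cooman et al. (2018) detect instability by projecting a frequency response onto its unstable part, with a significance threshold chosen by the user.

The difficulty is that a pole may have an arbitrarily small residue. In closed loop, however, the controller must itself find each unstable mode in the sensor noise, and a faint mode is expensive to stabilize. For linear controllers, this link between control effort and unstable Hankel singular values is known (Glover, 1986; Kariwala et al., 2005). We use it as a statistical separation condition. We also draw on closed-loop coprime-factor identification (Van den Hof et al., 1995), test inversion for weak instruments (Anderson and Rubin, 1949), and Poisson–Jensen sensitivity integrals (Freudenberg and Looze, 1985).

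**Contributions.** To our knowledge, the following results are new.

- **Certification without order or conditioning assumptions.** An explicit confidence region contains all unstable poles. Its guarantees depend only on the input and output dimensions and on signal powers. Poles on the unit circle are allowed.
- **The exact detection threshold.** Distinguishing $\rho(A)\le1$ from $\rho(A)\ge1+g$ takes $\kappa^{(2p+o(1))/g}$ samples in the worst case as $g\to0$. The lower bound holds even for a known linear controller.
- **Localization and counting.** Simple unstable poles are located at a nearly parametric rate. The order of the non-causal realization is selected by a threshold known in advance.

## 2. Background and Preliminaries

Consider the loop

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+B_ww(k),\\
y(k)&=Cx(k)+Du(k)+v(k),\\
u(k)&=f(k)+c(k),\qquad f(k)=\mathcal K(y(0),\ldots,y(k-1)),
\end{aligned}\tag{1}
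$$

where $u(k)\in\mathbb R^p$ and $y(k)\in\mathbb R^m$. The controller $\mathcal K$ is any measurable function of the past outputs. The learner records $\{y(k),u(k),c(k)\}_{k=0}^{\ell}$ and does not know the matrices, the state dimension, or the controller. Write $G(z)=C(zI-A)^{-1}B+D$ and $G_w(z)=C(zI-A)^{-1}B_w$.

**Assumption 2.1.** The sequences $c,w,v$ are mutually independent, i.i.d., centered Gaussian, with covariances $I$, $I$ and $\sigma_v^2I$, where $\sigma_v\ge1$. The initial state is zero.

Thus $u$ is measured in units of the excitation, and $y$ in units of a known lower bound on the sensor noise. The matrix $B_w$ is arbitrary and may vanish.

**Assumption 2.2.** The realization $(A,B,C)$ is minimal.

**Assumption 2.3.** A known constant $\Gamma$ satisfies $\sup_{k\ge0}\mathbb E(\|u(k)\|^2+\|y(k)\|^2)\le\Gamma$.

Let $\mathfrak L(\Gamma)$ denote the class of all such loops. Our target is the set

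$$
\Sigma=\{z:|z|\le1\}\cup\operatorname{spec}(A).
$$

For a causal series $F(z)=\sum_{j\ge0}F_jz^{-j}$, put $\|F\|_2^2=\sum_j\|F_j\|_{\rm F}^2$, and write $F\in\mathcal H^2$ when this is finite. Let $[F]_\mu$ denote its first $\mu$ terms. Series act on signals by causal convolution from zero initial conditions. By Cauchy–Schwarz, for $|z|>1$,

$$
\|F(z)\|\le\frac{\|F\|_2}{\sqrt{1-|z|^{-2}}},\qquad
\|F(z)\|\le\frac{\|F\|_2}{\sqrt{|z|^2-1}}\quad\text{if }F_0=0.\tag{2}
$$

### 2.1 A gap for the non-causal Laurent coefficients

Every controller that meets the power bound supplies a Bézout identity with bounded factors.

**Lemma 2.4.** For each loop in $\mathfrak L(\Gamma)$ there are real, stable, proper rational matrices $a$, $b=aG$ and $b_w=aG_w$, with $a$ of size $m\times m$, and series $X,Y\in\mathcal H^2$, such that:

1. $aa^*+bb^*\preceq I$ on the unit circle.
2. The zeros of $\det a$ in $1<|z|\le\infty$ are the eigenvalues of $A$ there, with algebraic multiplicity.
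3. $aX-bY=I$, $Y_0=0$, and $\|X\|_2^2+\|Y\|_2^2\le\Gamma$.

**Proof.** See Appendix A. ∎

Suppose that $R>1$ and $G$ has no pole on $|z|=R$. Let $G(z)=\sum_{i\in\mathbb Z}H_i^{(R)}z^{-i}$ be its Laurent expansion on that circle, and define

$$
\mathbf H_R(G)=\big[R^{i+j-1}H^{(R)}_{-(i+j-1)}\big]_{i,j\ge1}.
$$

If $G$ has no poles in $1\le|z|\le R$, the $H_i^{(R)}$ are the usual non-causal FIR coefficients. Let $n_R$ be the number of eigenvalues of $A$ with modulus above $R$, counted with multiplicity.

**Proposition 2.5.** For each loop in $\mathfrak L(\Gamma)$, the matrix $\mathbf H_R(G)$ has rank $n_R$, and all its nonzero singular values are at least $\sqrt{(R^2-1)/\Gamma}$.

**Proof.** See Appendix A. ∎

This is a version, for arbitrary controllers, of the relations of Glover (1986) and Kariwala et al. (2005).

### 2.2 An instrumental-variable confidence region

Choose a horizon $\mu$ and a level $\delta\in(0,1)$, and let $\ell=N+\mu-2$. Define

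$$
\zeta(k)=\begin{bmatrix}y(k)\\-u(k)\end{bmatrix},\qquad
\hat Z_j=\frac1N\sum_{t=0}^{N-1}\zeta(t+j)c(t)^\top,\qquad
\hat Z(z)=\sum_{j=0}^{\mu-1}\hat Z_jz^{-j}=\begin{bmatrix}\hat T(z)\\-\hat S(z)\end{bmatrix}.
$$

The coefficients of $\hat S$ are sample versions of the blocks of the triangular input–instrument cross-covariance $R_{uc}$ of Al-Tawaha et al. (2026).

We do not invert this matrix. At fixed horizons, consider the FIR model with zero negative lags and causal coefficients $D,CB,CAB,\ldots$. Its residual is independent of every excitation sample in the regression window. Since $R_{uc}$ is invertible, this model is the unique solution of the square population IV equations, even for an unstable plant. The negative lags of that solution therefore say nothing about stability.

Instead, we look for bounded relations $\alpha y\approx\beta u$ whose residual is nearly uncorrelated with the excitation. For a complex row $\vartheta=[\alpha\ \ \beta]\in\mathcal H^2$ with $m+p$ entries, set

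$$
Q(\vartheta)=\|\vartheta\|_2^2+\eta^{-2}\|[\vartheta\hat Z]_\mu\|_2^2,\qquad
\eta=\mu\sqrt{\frac{2mp\Gamma\log(4mp\mu/\delta)}{N}}.
$$

A pole corresponds to a relation in which $\alpha$ vanishes and $\beta$ does not. Accordingly, define

$$
\begin{aligned}
J(z)&=\min\{Q(\vartheta):\alpha(z)=0,\ \|\beta(z)\|=1\},\\
\hat\Sigma&=\{|z|\le1\}\cup\Big\{|z|>1:\ J(z)\le\frac{2\Gamma}{|z|^2-1}\Big\}.
\end{aligned}\tag{3}
$$

To count poles, let the $i$th row of $\hat G(z)$ be the value $\beta(z)$ at the minimizer of $Q$ subject to $\alpha(z)=e_i^\top$. Form $\mathbf H_R(\hat G)$ from the Fourier coefficients of $\hat G$ on $|z|=R$, and let

$$
\hat n_R=\#\Big\{i:\ \sigma_i\big(\mathbf H_R(\hat G)\big)>\tfrac12\sqrt{(R^2-1)/\Gamma}\Big\}.\tag{4}
$$

Both minimizations have closed forms. Let $\mathbf Z=[\hat Z_{j-i}]_{i,j=0}^{\mu-1}$, with zero blocks below the diagonal, and let $V(z)=[I\ \ z^{-1}I\ \cdots\ z^{1-\mu}I]^\top$. The least value of $Q$ subject to $\vartheta(z)=h$ is $hK(z)^{-1}h^*$, where

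$$
K(z)=V(z)^*(I+\eta^{-2}\mathbf Z\mathbf Z^\top)^{-1}V(z)+\frac{|z|^{-2\mu}}{1-|z|^{-2}}I.
$$

Hence $J=\lambda_{\min}([K^{-1}]_{22})$ and $\hat G=K_{11}^{-1}K_{12}$, with blocks of sizes $m$ and $p$.

## 3. Finite-Time Guarantees for the Unstable Spectrum

Define the recorded input power ratio and the recorded-power event by

$$
\kappa=\max\Big\{1,\frac1{pN}\sum_{k=0}^{\ell}\|u(k)\|^2\Big\},\qquad
\mathcal P=\Big\{\frac1N\sum_{k=0}^{\ell}\|\zeta(k)\|^2\le\Gamma\Big\}.
$$

The learner can check $\mathcal P$ and issues no certificate if it fails. For $\mu\le N$, replacing $\Gamma$ by $2\Gamma/\delta$ makes its failure probability at most $\delta$, by Markov's inequality.

**Theorem 3.1.** There are constants $c_0,c_1$, depending only on $m,p,\Gamma$, with the following property. For $N\ge2$, put

$$
\tau=\frac{2\log N}{\mu},\qquad
\varepsilon=c_0\,\eta\,\tau^{-p-2},\qquad
\omega_N=3\tau+(1+2\tau)\frac{p\log\kappa}{\log(1/\varepsilon)},
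$$

and suppose that $\tau\le1/6$ and $\varepsilon<1$. For every loop in $\mathfrak L(\Gamma)$, with probability at least $1-\delta$, either $\mathcal P$ fails or all of the following hold.

1. **Coverage.** $\Sigma\subseteq\hat\Sigma$.
2. **Resolution.** Every $z\in\hat\Sigma$ satisfies $\operatorname{dist}(z,\Sigma)\le\omega_N$.
3. **Localization.** Let $\lambda$ be an eigenvalue of algebraic multiplicity $\nu$, with $|\lambda|>1$ and $g=\operatorname{dist}(\lambda,\Sigma\setminus\{\lambda\})\ge12\tau$. Every $z\in\hat\Sigma$ within $g/2$ of $\lambda$ satisfies
$$|z-\lambda|\le c_1\big(\varepsilon\,\kappa^{4p/g}\big)^{1/\nu}.$$
4. **Counting.** If the circle $|z|=R$ has distance at least $2\omega_N$ from $\Sigma$, then $\hat n_R=n_R$.

**Proof.** See Appendix B. ∎

**Corollary 3.2.** Fix $m,p,\Gamma,\delta$ and take $\mu=\lceil\log^3N\rceil$. Then $\varepsilon=N^{-1/2}(\log N)^{O(1)}$ and, uniformly on $\mathcal P$,

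$$
\omega_N=\frac{2p\log\kappa+o(1)}{\log N}.\tag{5}
$$

Let $\hat\rho=\sup\{|z|:z\in\hat\Sigma\}$. Whenever the conclusions of Theorem 3.1 hold,

$$
\hat\rho-\omega_N\le\max\{\rho(A),1\}\le\hat\rho.
$$

The test that declares instability when $\hat\rho>1+\omega_N$ is then correct both for $\rho(A)\le1$ and for $\rho(A)>1+\omega_N$. If no pole lies in $1<|z|<1+4\omega_N$, then $\hat n_{1+2\omega_N}$ is the exact number of poles outside the closed unit disk.

**Proof.** See Appendix B. ∎

The leading term in (5) involves only the measured input power. A conservative choice of $\Gamma$ affects only the lower-order terms. The next theorem shows that no method has a smaller leading term for all $\Gamma$.

**Theorem 3.3.** Let $m\ge p$, $\kappa_*>1$, $0<\gamma<2p\log\kappa_*$, and $\ell=N+o(N)$. There is a constant $\Gamma$ such that, for every large $N$, two plants under the same linear controller form loops in $\mathfrak L(\Gamma)$ with these properties:

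1. The first has $\rho(A)<1$, and the second has the eigenvalue $1+\gamma/\log N$.
2. In both loops, $\mathcal P$ and $\kappa\le\kappa_*$ hold with probability tending to one.
3. The total variation distance between the laws of the two records tends to zero.

In particular, the two error probabilities of any stability test sum to at least $1-o(1)$.

**Proof.** See Appendix C. ∎

The logarithmic rate is a worst case over plants that change with $N$. For a fixed simple unstable pole, Theorem 3.1 gives the rate $N^{-1/2}$ up to logarithms, uniformly over controllers in the class.

## 4. Examples

Two analytical examples mark the limits of the result.

**Example 4.1 (stable poles cannot be excluded).** Run a stable scalar plant in open loop with $B_w=0$, and add $\theta/(z-\tfrac12)$ to its transfer function. For every $N$, the law of the record converges in total variation to the original law as $\theta\to0$, while the powers stay bounded. No finite record can therefore exclude a pole at $1/2$.

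**Example 4.2 (the controller must use the noisy output).** Let $x(k+1)=2x(k)+u(k)$ and $y=\theta x+v$, and allow the state feedback $f=-2x$. Then $u(k)=c(k)-2c(k-1)$. Now take the stable plant $x(k+1)=u(k)$ with the same output equation. A controller with access to the state can recover $c(k-1)=x(k)-f(k-1)$ and produce the same input. The two records become indistinguishable as $\theta\to0$, again with bounded powers. Theorem 3.1 is thus false for controllers that measure the state directly.

## 5. Conclusion

An unstable mode that is stabilized through a noisy sensor with bounded power cannot be arbitrarily faint. As a result, one closed-loop trajectory can exclude, locate and count unstable poles without knowledge of the order, the residues, or the controller. The worst-case detection threshold is $2p\log\kappa/\log N$ to leading order when $m\ge p$. The upper bound also holds for $m<p$, but we have not determined the sharp constant there.

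## Appendix A. Coprime Factors and the Laurent Gap

### A.1 Proof of Lemma 2.4

Write $y=Gf+y^0$, where $y^0=Gc+G_ww+v$. Let $e(t)$ be the normalized innovations of the Gaussian process $y^0$. They are i.i.d. $\mathcal N(0,I_m)$. By induction, $f(k)$ is a function of $y^0(0),\ldots,y^0(k-1)$, and hence of $e(0),\ldots,e(k-1)$.

Let $L_t$ and $\Lambda_t$ be the predictor gain and innovation covariance of the Kalman filter for $y^0$. Then

$$
W_j^{(t)}:=\mathbb E[y^0(t+j)e(t)^\top]=
\begin{cases}\Lambda_t^{1/2},&j=0,\\ CA^{j-1}L_t\Lambda_t^{1/2},&j\ge1.\end{cases}
$$

We use the standard convergence theorem (Anderson and Moore, 1979). If the model is observable and controllable from its state noise, and the measurement noise is nonsingular, then $L_t\to L$, $\Lambda_t\to\Lambda\succ0$ and $\rho(A-LC)<1$. Moreover, $W=(I+C(zI-A)^{-1}L)\Lambda^{1/2}$ satisfies

$$
WW^*=\sigma_v^2I+GG^*+G_wG_w^*\tag{6}
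$$

on the unit circle away from the poles.

The theorem applies although $Bc$ and $Dc+v$ are correlated. Removing the correlation replaces $A$ by $A-BD^\top(DD^\top+\sigma_v^2I)^{-1}C$. The remaining state-noise covariance is at least a positive multiple of $BB^\top$. Controllability and observability are therefore preserved.

Set $a=W^{-1}=\Lambda^{-1/2}(I-C(zI-A+LC)^{-1}L)$. Since

$$aC(zI-A)^{-1}=\Lambda^{-1/2}C(zI-A+LC)^{-1},$$

the matrices $a,b,b_w$ are stable. Multiplying (6) by $a$ and $a^*$ proves item 1. Item 2 follows from

$$
\det a(z)=\det\Lambda^{-1/2}\,\frac{\det(zI-A)}{\det(zI-A+LC)}.
$$

For item 3, let $X_j^{(t)}=\mathbb E[y(t+j)e(t)^\top]$ and $Y_j^{(t)}=\mathbb E[f(t+j)e(t)^\top]$. As $f(k)$ is independent of $e(t)$ for $k\le t$, we have $Y_0^{(t)}=0$ and

$$
X_j^{(t)}=\sum_{i=0}^{j}G_iY_{j-i}^{(t)}+W_j^{(t)},
$$

where $G_i$ are the causal Markov parameters. Also $\mathbb E\|f(k)\|^2\le\mathbb E\|u(k)\|^2$, so Bessel's inequality gives

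$$
\sum_{t=0}^{k}\big(\|X_{k-t}^{(t)}\|_{\rm F}^2+\|Y_{k-t}^{(t)}\|_{\rm F}^2\big)\le\Gamma\qquad(k\ge0).
$$

Average each coefficient over $0\le t<M$. By convexity, the squared norms of the averages with $j\le j_0$ sum to at most $\Gamma(M+j_0)/M$. A diagonal subsequence as $M\to\infty$ gives $X,Y$ with the stated norm bound and with $X=GY+W$ as formal series. Multiplication by $a$ gives $aX-bY=I$, in which every series converges for $|z|>1$. ∎

### A.2 Proof of Proposition 2.5

Work in $L^2$ of the circle $|z|=R$. Let $\mathcal H_R^2$ be the subspace of causal columns, and let $\Pi$ be the projection onto its orthogonal complement. The matrix $\mathbf H_R(G)$ represents $h\mapsto\Pi(Gh)$ on $\mathcal H_R^2$. It factors through the states associated with eigenvalues outside the circle, so its rank is at most $n_R$.

By the Toeplitz index formula, $a\mathcal H_R^2$ has codimension equal to the number of zeros of $\det a$ outside the circle, namely $n_R$. Let $h\in\mathcal H_R^2$ be orthogonal to $a\mathcal H_R^2$. We have $a^{-1}=X-GY$, and $\|a\|\le1$ on the circle by the maximum principle. Therefore

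$$
\|\Pi(GYh)\|=\|\Pi(a^{-1}h)\|=\min_{h'\in\mathcal H_R^2}\|a^{-1}h-h'\|
\ge\min_{h'\in\mathcal H_R^2}\|h-ah'\|=\|h\|.
$$

The vectors $Yh$ thus form a space of dimension $n_R$. By (2), $\|h\|\ge\sqrt{(R^2-1)/\Gamma}\,\|Yh\|$. The min–max principle completes the proof. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.2

Constants in $\lesssim$ and $O(\cdot)$ depend only on $m,p,\Gamma$. We choose $c_0$ last. Note that $\varepsilon<1$ implies $\eta\le\tau^3/c_0$. Write $\Theta=[a\ \ b]$.

### B.1 Cross-covariance concentration

Let $\xi_t$ be standard normal and independent of the past, and let $\chi_t$ be predictable. The exponential martingale gives, for fixed $M>0$,

$$
\mathbb P\Big(\Big|\sum_t\chi_t\xi_t\Big|>\sqrt{2M\log(2/\delta')},\ \ \sum_t\chi_t^2\le M\Big)\le\delta'.\tag{7}
$$

For $j<\mu$, the $j$th coefficient of $\Theta\hat Z$ is $N^{-1}\sum_{t<N}\chi_j(t)c(t)^\top$, where

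$$
\chi_j(t)=\sum_{i=0}^{j}\Theta_i\zeta(t+j-i)
=(av+b_ww)(t+j)-\sum_{i=j+1}^{t+j}\Theta_i\zeta(t+j-i).
$$

The second expression uses $ay-bu=av+b_ww$. It shows that $\chi_j(t)$ is determined by $c(0),\ldots,c(t-1)$ and the whole sequences $w,v$, all of which are independent of $c(t)$.

Each row of $\Theta$ has $\mathcal H^2$ norm at most one. By the first expression, on $\mathcal P$ the squares of any one coordinate of $\chi_j(t)$ sum over $t$ to at most $\mu N\Gamma$. Apply (7) to all $mp\mu$ entries with $\delta'=\delta/(2mp\mu)$. Outside an event of probability $\delta/2$, $\mathcal P$ implies

$$
\|[\Theta\hat Z]_\mu\|_2\le\eta,\qquad\text{and hence}\qquad
Q(\xi\Theta)\le2\|\xi\|^2\ \text{ for every constant row }\xi.\tag{8}
$$

Let $\mathbf C$ have blocks $c(k-j)\mathbf 1_{\{0\le k-j<N\}}$, for $0\le j<\mu$ and $0\le k\le\ell$. Then

$$[\hat Z_0\ \cdots\ \hat Z_{\mu-1}]=N^{-1}[\zeta(0)\ \cdots\ \zeta(\ell)]\,\mathbf C^\top.$$

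Each entry of $N^{-1}\mathbf C\mathbf C^\top$ is a Gaussian quadratic form whose matrix has operator norm at most $N^{-1}$ and Frobenius norm at most $N^{-1/2}$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it is within $O(\sqrt{s/N}+s/N)$ of its mean with probability at least $1-2e^{-s}$. A union bound makes every deviation $O(\eta/\mu)$ with probability at least $1-\delta/4$. In that case $\|N^{-1}\mathbf C\mathbf C^\top-I\|\lesssim\eta$.

Together with $\mathcal P$, this gives $\sum_{t<N}\|f(t)\|^2\lesssim N$. So (7) yields $\|N^{-1}\sum_{t<N}f(t)c(t)^\top\|\lesssim\eta$, outside a further event of probability $\delta/4$. Consequently,

$$
\|\hat S_0-I\|\lesssim\eta,\qquad
\|\hat S\|_2^2\le p\kappa+O(\eta),\qquad
\|\hat Z\|_2\lesssim1.\tag{9}
$$

The rest of the proof is deterministic and assumes $\mathcal P$, (8) and (9).

### B.2 Coverage

Let $\lambda$ be an eigenvalue with $|\lambda|>1$, and choose a unit row $\xi$ with $\xi a(\lambda)=0$. The Bézout identity gives $\xi=-\xi b(\lambda)Y(\lambda)$. By (2),

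$$
\|\xi b(\lambda)\|^2\ge(|\lambda|^2-1)/\Gamma.
$$

The row $\xi\Theta/\|\xi b(\lambda)\|$ is feasible in (3), and by (8) its cost is at most $2\Gamma/(|\lambda|^2-1)$. This proves item 1.

### B.3 An exact factorization near the data

Choose $r\in[1+\tau,1+2\tau]$ so that no eigenvalue has modulus $r$. Let $\langle\cdot\rangle$ denote the mean over that circle. We have $r^{-\mu}\le1/N$ and $\|\vartheta\hat Z\|_2\lesssim\sqrt\mu\,\|\vartheta\|_2$. Apply (2) separately to $[\vartheta\hat Z]_\mu$ and to the remaining tail. Since $\sqrt\mu/N\le\eta$,

$$
\|\vartheta(z)\hat Z(z)\|\lesssim\eta\,\tau^{-1/2}Q(\vartheta)^{1/2}\qquad(|z|\ge r).\tag{10}
$$

In particular, $\Delta=a\hat T-b\hat S$ is $O(\eta\tau^{-1/2})$ there. Define

$$
T=\hat T-X\Delta,\qquad S=\hat S-Y\Delta.
$$

The Bézout identity gives $aT-bS=0$, so $T=GS$ exactly. By (2), both corrections are $O(\eta/\tau)$ on $|z|\ge r$. Thus (9) and (10) give

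$$
S(\infty)=I+O(\eta),\qquad
\langle\|S\|_{\rm F}^2\rangle\le p\kappa+O(\eta/\tau),\tag{11}
$$

and, on $|z|\ge r$,

$$
\|S\|+\|T\|\lesssim\tau^{-1/2},\qquad
\|(\alpha G-\beta)S\|\lesssim\eta\,\tau^{-3/2}Q(\vartheta)^{1/2}.\tag{12}
$$

List the eigenvalues with modulus above $r$ as $\lambda_1,\lambda_2,\ldots$, with multiplicity. Put $h_j=\log(|\lambda_j|/r)$ and $h=\sum_{j\ge1}h_j$. The identity

$$
\begin{bmatrix}a&-b\\0&I\end{bmatrix}
\begin{bmatrix}X&T\\Y&S\end{bmatrix}
=\begin{bmatrix}I&0\\Y&S\end{bmatrix}
$$

shows that $\det S$ vanishes at each $\lambda_j$ with at least its multiplicity.

Set

$$
\varphi=\log|\det S|-\log|\det S(\infty)|,\qquad
\bar h=\frac p2\log\frac{\langle\|S\|_{\rm F}^2\rangle}{p}-\log|\det S(\infty)|.
$$

Jensen's formula gives $\langle\varphi\rangle\ge h$. On the other hand, $|\det S|\le(\|S\|_{\rm F}^2/p)^{p/2}$. By concavity of the logarithm, every probability density $q$ on the circle satisfies

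$$
\langle q\varphi\rangle\le\bar h+\frac p2\log\max q.\tag{13}
$$

Taking $q=1$ and using (11), we obtain

$$
h_0:=\bar h-h\ge0,\qquad
\bar h\le\frac p2\log\kappa+O(\eta/\tau)\lesssim1.\tag{14}
$$

### B.4 Removing the factor $S$

The matrix $S$ can be nearly singular on part of the circle. The next lemma bounds the resulting loss using only (14). Define

$$
\Psi(z)=\exp\Big(\frac{2rh_0}{|z|-r}\Big)\prod_{j\ge1}\Big(1+\frac{2rh_j}{|z-\lambda_j|}\Big)\ge1.
$$

**Lemma B.1.** Let $F=\alpha G-\beta$ with rows $\alpha,\beta\in\mathcal H^2$. If $|z|>r$ and $z\notin\operatorname{spec}(A)$, then

$$
\|F(z)\|\lesssim\tau^{-(p-1)/2}\,\Psi(z)\max_{|s|=r}\|F(s)S(s)\|.
$$

**Proof.** Let $P$ be the Poisson kernel of the exterior of the circle at $z$, and put $t=2r/(|z|-r)$. Then $0\le P\le1+t$ and $\langle P\rangle=1$. So $q=(1+t-P)/t$ is a probability density bounded by $1+1/t$. By (13),

$$
\begin{aligned}
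\langle P\varphi\rangle&=(1+t)\langle\varphi\rangle-t\langle q\varphi\rangle\\
&\ge(1+t)h-t\bar h-\frac p2\,t\log(1+1/t)\ \ge\ -th_0-\frac p2.
\end{aligned}\tag{15}
$$

The Blaschke product

$$
\mathcal B(s)=\prod_{j\ge1}\frac{r(s-\lambda_j)}{\bar\lambda_js-r^2}
$$

has modulus one on the circle, and $\mathcal BF$ is analytic on $r\le|s|\le\infty$. Hence $\log\|\mathcal B(z)F(z)\|\le\langle P\log\|F\|\rangle$. Almost everywhere on the circle,

$$\|F\|\le\|FS\|\,\|S\|^{p-1}/|\det S|.$$

Combining these facts with (11), (12) and (15) gives

$$
|\mathcal B(z)|\,\|F(z)\|\lesssim\tau^{-(p-1)/2}e^{th_0}\max_{|s|=r}\|FS\|.
$$

Finally, $\bar\lambda_jz-r^2=\bar\lambda_j(z-\lambda_j)+|\lambda_j|^2-r^2$, so

$$
\frac{|\bar\lambda_jz-r^2|}{r|z-\lambda_j|}
\le e^{h_j}\Big(1+\frac{2r\sinh h_j}{|z-\lambda_j|}\Big)
\le e^{2h_j}\Big(1+\frac{2rh_j}{|z-\lambda_j|}\Big).
$$

Multiply over $j$ and use $e^{2h}\lesssim1$. ∎

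Lemma B.1 and (12) yield, for every $\vartheta$,

$$
\|\alpha(z)G(z)-\beta(z)\|\lesssim\eta\,\tau^{-p/2-1}\,\Psi(z)\,Q(\vartheta)^{1/2}.\tag{16}
$$

If $d=\operatorname{dist}(z,\Sigma)\ge3\tau$, every denominator in $\Psi(z)$ is at least $d-2\tau\ge\tau$. Using $1+x\le e^x$, (14) and $\eta\le\tau^2$, we get

$$
\Psi(z)\le\exp\Big(\frac{2r\bar h}{d-2\tau}\Big)\lesssim\kappa^{p(1+2\tau)/(d-2\tau)}.\tag{17}
$$

### B.5 Assembling the theorem

Let $z\in\hat\Sigma$ satisfy $|z|\ge1+3\tau$ and $z\notin\operatorname{spec}(A)$. The minimizer in (3) has $Q(\vartheta)\lesssim1/\tau$, and it makes the left side of (16) equal to one. Hence

$$
1\lesssim\eta\,\tau^{-(p+3)/2}\Psi(z)\le\frac{\varepsilon}{c_0}\Psi(z).\tag{18}
$$

*Resolution.* Points with $d<3\tau$ already satisfy the claim. For the others, (17) and (18) give $1\le\varepsilon\kappa^{p(1+2\tau)/(d-2\tau)}$ once $c_0$ is large. Taking logarithms gives $d\le\omega_N$.

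*Localization.* Suppose $0<|z-\lambda|\le g/2$. Then $|z|\ge1+6\tau$ and $|z|-r\ge g/3$, and every $\lambda_j\ne\lambda$ is at least $g/2$ from $z$. Since $r\le4/3$,

$$
\Psi(z)\lesssim\kappa^{4p/g}\Big(1+\frac{2r\log(|\lambda|/r)}{|z-\lambda|}\Big)^{\nu}.
$$

By (14), $|z-\lambda|\le|\lambda|\lesssim1$, so the bracket is at most $c_1/|z-\lambda|$. For large $c_0$, (18) gives $|z-\lambda|^\nu\le c_1^\nu\varepsilon\kappa^{4p/g}$.

*Counting.* On a circle at distance at least $2\omega_N$ from $\Sigma$, (17) gives $\Psi^2\lesssim1/\varepsilon$. Apply Lemma B.1 to the rows of $G$, using $GS=T$, to get $\|G(z)\|\lesssim\tau^{-p/2}\Psi(z)$. It follows that

$$
\|a(z)^{-1}\|=\|X(z)-G(z)Y(z)\|\lesssim\tau^{-(p+1)/2}\Psi(z).
$$

For fixed $z$, the row $e_i^\top a(z)^{-1}\Theta$ is feasible in the definition of the $i$th row of $\hat G(z)$. By (8), the minimizer has cost at most $2\|a(z)^{-1}\|^2$. Then (16) gives

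$$
\|\hat G(z)-G(z)\|\lesssim\eta\,\tau^{-p-3/2}\Psi(z)^2\lesssim\sqrt\tau/c_0.
$$

Since $R\ge1+6\tau$, this is less than $\frac12\sqrt{(R^2-1)/\Gamma}$ for large $c_0$. The norm of a Hankel operator is at most the supremum norm of its symbol. Weyl's inequality and Proposition 2.5 now show that exactly $n_R$ singular values exceed the threshold in (4). ∎

### B.6 Proof of Corollary 3.2

For $\mu=\lceil\log^3N\rceil$, we have $\tau\asymp\log^{-2}N$ and $\log(1/\varepsilon)=\frac12\log N+O(\log\log N)$. On $\mathcal P$ we have $1\le\kappa\le\Gamma$, which gives (5) uniformly. The interval for the spectral radius and the correctness of the test follow from items 1 and 2 of Theorem 3.1. The count follows from item 4 with $R=1+2\omega_N$. ∎

## Appendix C. Proof of Theorem 3.3

It suffices to treat $m=p$, since further outputs can be pure sensor noise. Constants in this appendix do not depend on $N$.

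### C.1 Construction of the plants

Choose $M>1$ and $\xi>0$ with $M+\xi<\sqrt{\kappa_*}$ and $4p\log M>\gamma$. Put $\lambda=1+\gamma/\log N$. For a large integer $n$, define

$$
\psi(z)=\Big(\frac{z-s_1}{z-s_0}\Big)^n,\qquad 0<s_0=2M^{-1/n}-1<s_1<1.
$$

This function is stable and $\psi(\infty)=1$. On the unit circle its modulus is largest at $z=-1$, so $\|\psi\|_\infty\le M$. Letting $s_1\uparrow1$ and then $n\to\infty$ gives

$$
\psi(\lambda)\longrightarrow\Big(1+\frac{2(1-M^{-1/n})}{\lambda-1}\Big)^{-n}\longrightarrow M^{-2/(\lambda-1)}.
$$

For each $N$, fix $n$ and $s_1$ so that $0<\psi(\lambda)\le2M^{-2/(\lambda-1)}$.

Let $U$ be the $p\times p$ matrix with ones on the superdiagonal, and let $E$ have a single one in position $(p,1)$. Define

$$
\Omega_0=\psi I+\xi z^{-1}U,\qquad
\Omega_1=\Omega_0-\theta z^{-1}E,\qquad
\theta=\frac{(\lambda\psi(\lambda))^p}{(-\xi)^{p-1}}.
$$

Then $\det\Omega_1=\psi^p-(-\xi)^{p-1}\theta z^{-p}$ vanishes at $\lambda$, and

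$$
N\theta^2=O\big(N^{1-4p\log M/\gamma}\big)\longrightarrow0.\tag{19}
$$

For a constant $k_0$ fixed below, let plant $i\in\{0,1\}$ be a minimal realization of $G_i=k_0\Omega_i^{-1}$, with $B_w=B/k_0$ and $\sigma_v=1$. The poles of $G_0$ lie in $\{0,s_1\}$, while $G_1$ has a pole at $\lambda$. This proves item 1.

### C.2 Signal powers

The process-noise transfer function of plant $i$ is $\Omega_i^{-1}-I$. The plant equation is therefore

$$
\Omega_iy=k_0u+e_i,\qquad e_i=\Omega_iv+(I-\Omega_i)w.
$$

Use the strictly causal controller $f=k_0^{-1}(\Omega_0-I)y$ for both plants. The closed loops satisfy

$$
(I+\Omega_i-\Omega_0)\,y=k_0c+e_i.\tag{20}
$$

In loop 0,

$$
y=k_0c+e_0,\qquad u=\Omega_0c+k_0^{-1}(\Omega_0-I)e_0.
$$

Since $\|\Omega_0\|_\infty\le M+\xi$, we can fix $k_0$, independently of $N$, so that the map $(c,w,v)\mapsto u$ has $\mathcal H^\infty$ norm at most a constant $M'<\sqrt{\kappa_*}$. The map to $y$ is also bounded independently of $N$. By (20), the corresponding maps of loop 1 are stable and differ from these by $O(|\theta|)$ in $\mathcal H^\infty$.

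Over any horizon, the stacked input thus has covariance at most $(M'+o(1))^2I$ in both loops, and the stacked output has covariance bounded in operator norm. Both loops belong to $\mathfrak L(\Gamma)$ for a sufficiently large constant $\Gamma$. The law of large numbers for chi-square variables gives item 2.

### C.3 Indistinguishability

Condition on the stacked excitation $\mathbf c$, and let $\boldsymbol\Omega$ be the finite block lower-triangular Toeplitz matrix of $\Omega_0$. In loop 0, the stacked output is Gaussian with mean $k_0\mathbf c$ and covariance

$$
\boldsymbol\Omega\boldsymbol\Omega^\top+(I-\boldsymbol\Omega)(I-\boldsymbol\Omega)^\top
=\tfrac12I+2(\boldsymbol\Omega-\tfrac12I)(\boldsymbol\Omega-\tfrac12I)^\top\succeq\tfrac12I.
$$

By (20), passing to loop 1 changes the mean by $O(|\theta|)\|\mathbf c\|$ and the covariance by $O(|\theta|)$ in operator norm. The eigenvalues of the second covariance relative to the first are therefore $1+x_j$ with $x_j=O(|\theta|)$. The conditional Kullback–Leibler divergence of loop 1 from loop 0 is

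$$
O(\theta^2)\|\mathbf c\|^2+\frac12\sum_{j=1}^{p(\ell+1)}\big(x_j-\log(1+x_j)\big).
$$

Its expectation is $O(N\theta^2)$, which tends to zero by (19). The input is the same function of $(y,c)$ in both loops, so recording it does not increase the divergence. Pinsker's inequality proves item 3. ∎
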